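# Estimating $F_p$, $0<p<2$, with Very High Confidence and Fast Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $F_p=\sum_i|f_i|^p$, for fixed $0<p<2$, to within a factor $1\pm\epsilon$ and with failure probability $\delta$, over streams with insertions and deletions. Ganguly and Cormode [7] removed the polynomial dependence on $1/\epsilon$ from the update time. Kane, Nelson, Porat and Woodruff [13] did so in optimal space. Both algorithms reach confidence $1-\delta$ by repetition, which multiplies the update time by $\log\frac1\delta$.

We show that this factor can be reduced at no cost in space. Let $N$ be the product of the domain size, the stream length and the largest update. Our algorithm uses $O(\epsilon^{-2}\log\frac1\delta)$ words. For $p\le1$ its worst-case update time is $(\log N)^{O(1)}$, for all $\epsilon$ and $\delta$. For $1<p<2$ it is $(\log N)^{O(1)}(1+\epsilon^{2/p-1}\log^{1-1/p}\frac1\delta)$. This beats repetition once $\log\frac1\delta$ exceeds a power of $\log N$ that depends on $p$. The algorithm needs a one-time, input-independent set-up, which fits in the same space but may take exponential time. For $1<p<2$ we also prove a lower bound of the same form on the number of counters changed per update. It applies to linear sketches of real vectors whose entries have independent random signs, over sufficiently large domains.

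## 1 Introduction

A summary of a data stream often has to be correct for a very large number of vectors at once. This happens when the summary is used to search an exponentially large family of models. It also happens when the stream may react to earlier answers, so that the analysis must cover every possible history [4]. The failure probability $\delta$ is then far below inverse polynomial, and $\log\frac1\delta$ can be the dominant term in the cost of an update.

We consider a stream of at most $m$ updates $(i,v)$, with $i\in[n]$ and $v$ an integer of absolute value at most $M$. Each update adds $v$ to the frequency $f_i$, which starts at zero and may become negative. The stream is fixed independently of the algorithm's random choices. Put $N=nmM$. Space is counted in words of $\Theta(\log N)$ bits and includes all random seeds. Time is counted in word operations.

Given $0<\epsilon,\delta\le\frac12$, the task is to return $\hat F_p$ with $|\hat F_p-F_p|\le\epsilon F_p$ with probability at least $1-\delta$. The exponent $p\in(0,2)$ is fixed, and all constants, including those in exponents, may depend on it.

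### 1.1 Review

The study of frequency moments in streams began with Alon, Matias and Szegedy [3].

*Space.* Indyk [11] estimated $F_p$ for $0<p<2$ using $p$-stable sketches. Kane, Nelson and Woodruff [14] reduced the space to $O(\epsilon^{-2})$ words for constant $\delta$. Jayram and Woodruff [12] proved that $\Omega(\epsilon^{-2}\log\frac1\delta\log M)$ bits are necessary when $n$ is at least a constant multiple of this quantity. In that range, $O(\epsilon^{-2}\log\frac1\delta)$ words is optimal whenever $\log M=\Omega(\log N)$.

*Update time.* For constant $\delta$, Theorem 8 of Ganguly and Cormode [7] gives expected update time $O(\log n\log F_1)$ in space $O(\epsilon^{-2-p}\log^2n\log F_1)$. Following work of Nelson and Woodruff [16] on $p=1$, Kane, Nelson, Porat and Woodruff [13] obtained $O(\epsilon^{-2})$ words with update time $O(\log^2\frac1\epsilon\log\log\frac1\epsilon)$.

*Drawbacks of repetition.* These algorithms lower their failure probability by taking the median of $\Theta(\log\frac1\delta)$ copies, and every update goes to every copy. For $\delta=2^{-\sqrt n}$, an update therefore costs $\Omega(\sqrt n)$ time.

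Larsen, Nelson and Nguyen [15] showed that some dependence on $\delta$ is unavoidable for non-adaptive algorithms at inverse polynomial $\delta$. Alman and Yu [2] sped up $O(\log n)$ repetitions of certain sketches using matrix multiplication. For distinct elements in insertion-only streams, a very mild dependence on $\delta$ was obtained in [4]. For $0<p<2$, we know of no published space-optimal algorithm that saves more than polylogarithmic factors in $N$ over repetition.

*Contributions.* For every $s\ge\epsilon^{-2}\log\frac1\delta$, we give an algorithm that uses $O(s)$ words and has worst-case update time

$$(\log N)^{O(1)}\Big(1+\frac{\log(1/\delta)}{\epsilon\,s^{1/p}}\Big).\tag{1}$$

This is Theorem 10. At the smallest value of $s$ it compares with earlier work as follows.

| Algorithm | Space in words | Update time |
|---|---|---|
| [7], repeated | $\epsilon^{-2-p}\log\frac1\delta\,(\log N)^{O(1)}$ | $O(\log\frac1\delta\log n\log F_1)$, expected |
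| [13], repeated | $O(\epsilon^{-2}\log\frac1\delta)$ | $O(\log\frac1\delta\log^2\frac1\epsilon\log\log\frac1\epsilon)$ |
| Here, $0<p\le1$ | $O(\epsilon^{-2}\log\frac1\delta)$ | $(\log N)^{O(1)}$ |
| Here, $1<p<2$ | $O(\epsilon^{-2}\log\frac1\delta)$ | $(\log N)^{O(1)}(1+\epsilon^{2/p-1}\log^{1-1/p}\frac1\delta)$ |

The exponent of $\log\frac1\delta$ thus falls from $1$ to $\max(0,1-1/p)$, which is always below $\frac12$. Two qualifications apply.

- The gain begins when $\log\frac1\delta$ exceeds a fixed power of $\log N$. For larger $\delta$ we simply repeat [13].
- The algorithm stores descriptions of some expander graphs. They depend only on the parameters and are included in the space bound, but our procedure for finding and certifying them takes exponential time.

For $1<p<2$, Theorem 12 shows that the ratio in (1) is necessary, up to a factor $\log s$, for linear sketches with independent random signs, real inputs and $n\ge Cs^2$. We claim no time lower bound for general algorithms.

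Several ingredients come from earlier work. Treating heavy items separately follows [16, 13], and evaluating hash functions in batches follows [13]. Our first decoding phase uses the median-and-threshold iteration of Berinde, Indyk and Ružić [5]. The second halves the number of badly estimated items in each step, as in Gilbert, Li, Porat and Strauss [9]. Sparse recovery with very small failure probability was studied in [10], and a similar trade-off between rows and column sparsity occurs for $\ell_p$ restricted isometries [1].

The new steps are an error bound for randomly labelled expanders that holds with exponentially high probability, and its use to let each repetition read only a small sample of the items.

*Organization.* Section 2 collects the tools. Section 3 presents and analyses the algorithm, Section 4 proves the lower bound, and Section 5 concludes. Two routine proofs appear in the appendices.

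## 2 Review of tools

Logarithms are to base 2, and $C$ denotes a constant that may change from line to line. For a vector $z$, let $z_{(t)}$ be its $t$th largest absolute entry, and let $\|z\|_{[k]}=z_{(1)}+\dots+z_{(k)}$. Let $L$ be the least power of two that is at least $\log N$ and at least a sufficiently large constant.

We use the algorithm of [13] as a black box, amplified by a constant number of repetitions.

**Lemma 1 ([13]).** *There is an algorithm that estimates $F_p$ to within $1\pm\epsilon$ with probability $0.99$. It uses $O(\epsilon^{-2})$ words and has update time $O(\log^3\frac1\epsilon)$.*

The next two bounds follow by Markov's inequality from the moment form of Bernstein's inequality and from Khintchine's inequality; see [13, Lemmas 2 and 3].

**Lemma 2.** *Let $\ell$ be even. Let $X_1,X_2,\dots$ be finitely many $\ell$-wise independent random variables with mean zero and total variance at most $V$.*

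1. *If every $|X_j|\le b$, then $|\sum_jX_j|\le C(\sqrt{V\ell}+b\ell)$ with probability at least $1-2^{-\ell}$.*
2. *If each $X_j$ is a constant times a uniform sign, then $|\sum_jX_j|\le2\sqrt{V\ell}$ with probability at least $1-2^{-\ell}$.*

All our hash functions are polynomials over a field of size $2^{O(L)}$ and characteristic two, and their ranges have size a power of two. An $\ell$-wise independent function occupies $O(\ell)$ words.

Put $G=2^{6L}$, and call the elements of $[n]\times[G]$ *vertices*. There are at most $2^{7L}$ vertices. Given maps $\Gamma_1,\dots,\Gamma_D$ from vertices to $[W]$, the *excess* of a vertex set $X$ is $\sum_r(|X|-|\Gamma_r(X)|)$.

**Lemma 3.** *Let $D,W\ge2$ be powers of two with $DW\le n$. There are maps $\Gamma_1,\dots,\Gamma_D$, described together by one polynomial of degree less than $W$, with the following properties.*

1. *For all $r$, $i$ and $b$, at most a fraction $2/W$ of the labels $\theta\in[G]$ satisfy $\Gamma_r(i,\theta)=b$.*
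2. *Every set $X$ of at most $W/D$ vertices has excess at most $10L|X|$.*

*Such a polynomial can be found deterministically using $O(W)$ words.*

**Lemma 4.** *For $L^4\le s\le n$, a hash polynomial of degree $O(s)$ can be evaluated at $s$ given points in time $sL^{O(1)}$, using $O(s)$ words.*

These two lemmas are proved in Appendices A and B.

## 3 Estimating $F_p$

We keep $k=\Theta(\log\frac1\delta)$ copies of the algorithm of Lemma 1, but send each item to only $L^{O(1)}$ of them. This alone does not work, since most copies would miss a heavy item. We therefore also recover a sparse approximation $\hat f$ of $f$. The copies are used only to estimate the correction $\sum_i(|f_i|^p-|\hat f_i|^p)$, as in the classical method of control variates.

The main work is to obtain $\hat f$ with failure probability $2^{-k}$. The shape of (1) has an informal explanation. With $s$ counters, items of size about $(F_p/s)^{1/p}$ act as noise. An event of probability $2^{-k}$ can steer roughly $k$ of them into the $d$ counters of one heavy item. This shifts its estimate by about $k(F_p/s)^{1/p}/d$, which must stay below $\epsilon F_p^{1/p}$.

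*Parameters.* It suffices to achieve error $O(\epsilon F_p)$. Let $k$ be the least power of two with $k\ge20\log\frac1\delta$. Increasing $s$ by a constant factor, we assume that $s$ is a power of two with $s\ge k/\epsilon^2$.

If $s\ge n$, we store $f$ exactly. Otherwise, if $k<L^{c_0}$ for a large constant $c_0$, we take the median of $O(k)$ copies of Lemma 1, which has update time $L^{O(1)}$. So assume that $L^{c_0}\le k\le s<n$. Write $F=F_p$, and set

$$K=\frac{s}{L^{14}},\qquad h=\min\Big(k,\frac K2\Big),\qquad \tau=\Big(\frac FK\Big)^{1/p},\qquad d=L^{c_1}\Big(1+\frac{k}{\epsilon s^{1/p}}\Big).$$

The integer $c_1\ge6$ and a further integer $c_2$ are fixed in Lemma 8, and $c_0=\max(15,c_1,c_2)$. The quantity $\tau$ is used only in the analysis. We have $k/h\le2L^{14}$. We also have, as in [7],

$$f_{(K)}\le\tau,\qquad\sum_{t>K}f_{(t)}^2\le\tau^{2-p}F=K\tau^2.\tag{2}$$

*Tables.* A $(D,W)$-*table* is a COUNTSKETCH [6] with $D$ rows of $W$ counters, whose buckets are chosen through the fixed maps of Lemma 3. Item $i$ receives a random label $\theta(i)\in[G]$ and occupies the vertex $\nu_i=(i,\theta(i))$. Distinct items always occupy distinct vertices.

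An update $(i,v)$ adds $\sigma(r,i)v$ to counter $\Gamma_r(\nu_i)$ of each row $r$, where $\sigma(r,i)$ is a random sign. The functions $\theta$ and $\sigma$ are independent of each other, and each is at least $(4k+W)$-wise independent.

Call an integer vector $x$ *admissible* if it has at most $K$ nonzero entries, all in $[-N,N]$. To *apply* a table to an admissible $x$, we do the following.

1. Subtract the sketch of $x$, which leaves the sketch of $z=f-x$.
2. Estimate each $z_i$ by the lower median of its $D$ sign-corrected counters.
3. Add $x_i$ and clip the result to $[-N,N]$.

This gives an integer estimate $y_i$ of $f_i$. Clipping does not increase the error. We measure the quality of $x$ by

$$\Phi(x)=\|f-x\|_{[k]}+k\tau.$$

**Lemma 5.** *Let $D\ge160L$ and $1\le t\le\min(k,W/(2D))$, and put $\rho=k/(tD)$. Apply a $(D,W)$-table to a fixed admissible $x$. With probability at least $1-2^{-3k}$,*

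$$(y-f)_{(t)}\le C\,\frac{\Phi(x)}k\Big(\sqrt{K/W}+L\sqrt\rho\Big)\big(1+\sqrt\rho\big).$$

*Proof.* Write $\Phi=\Phi(x)$ and $z=f-x=u+v$, where $u$ holds the $k$ largest entries of $z$. Then $\|u\|_1\le\Phi$ and $\|v\|_\infty\le\Phi/k$. Outside the support of $x$ and the $K$ largest entries of $f$, the bound (2) applies to $z$. Hence

$$\|v\|_2^2\le2K(\Phi/k)^2+K\tau^2\le3K(\Phi/k)^2.$$

Fix a set $X$ of $t$ vertices, and let $\Gamma(X)$ be the set of at most $tD$ counters that they use. For a vertex $\nu$, let $o(\nu)$ be the number of its counters that lie in $\Gamma(X)$. Let $Y=\{\nu\notin X:o(\nu)>20L\}$.

We have $|Y|<t$. Otherwise $X$ and $t$ vertices of $Y$ would form a set of size $2t$ with excess greater than $20Lt$, contradicting Lemma 3. Consequently $X\cup Y$ has excess at most $20Lt$. So at most $40Lt\le tD/4$ of the pairs $(\nu,r)\in X\times[D]$ share their counter with another vertex of $X\cup Y$.

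Call an item $j$ *ordinary* if $\nu_j\notin X\cup Y$. For $c\in\Gamma(X)$, let $U_c$ and $V_c$ be the signed contributions of the ordinary items to counter $c$, from $u$ and $v$ respectively. An ordinary item has $o(\nu_j)\le20L$, so in every outcome

$$\sum_{c\in\Gamma(X)}|U_c|\le20L\Phi.\tag{3}$$

Next consider $E_X=\sum_{j\text{ ordinary}}v_j^2\,o(\nu_j)$. The term for item $j$ depends only on $\theta(j)$ and lies in $[0,b]$, where $b=20L(\Phi/k)^2$. By part 1 of Lemma 3, the mean of $E_X$ is at most $\mu=2tD\|v\|_2^2/W$. Its variance is at most $b\mu$.

Apply part 1 of Lemma 2 with $\ell=4k+8Lt\le12Lk$, and take a union bound over the at most $2^{7Lt}$ sets $X$. With probability at least $1-2^{-4k}$, every $X$ satisfies

$$E_X\le C(\mu+b\ell)\le C(\Phi/k)^2\big(tDK/W+L^2k\big).\tag{4}$$

Now fix the labels. For each $\eta\in\{\pm1\}^{\Gamma(X)}$, the sum $\sum_c\eta_cV_c$ is a linear combination of distinct signs $\sigma(r,j)$, and its variance is $E_X$. There are at most $2^{7Lt+tD}\le2^{2tD}$ pairs $(X,\eta)$. Apply part 2 of Lemma 2 with $\ell=4k+2tD$. With probability at least $1-2^{-4k}$, every $X$ satisfies

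$$\sum_{c\in\Gamma(X)}|V_c|\le2\sqrt{E_X(4k+2tD)}.\tag{5}$$

Both values of $\ell$ are at most $4k+W$, so the available independence suffices.

Finally, let $\lambda=(y-f)_{(t)}$, and let $X$ consist of the vertices of the $t$ items with the largest errors. Each of these items has error at least $\lambda$ in at least $D/2$ rows. After discarding the shared pairs, at least $tD/4$ such pairs remain. They use distinct counters $c$, and their errors are exactly $|U_c+V_c|$. Therefore $\lambda tD/4\le\sum_c(|U_c|+|V_c|)$. Substituting (3), (4) and (5) gives the claim. □

*Recovering the heavy items.* The vector $\hat f$ is computed at query time, in two phases.

The first phase uses $\lceil L/p\rceil$ tables with $D=L^6$ and $W=s/L^7$. Start with $x=0$. For each table in turn, apply it to $x$, and replace $x$ by the $K$ largest entries of the result, in absolute value. Call the final vector $x^\circ$.

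The second phase uses one table for each $t=h,h/2,\dots,1$. Its number of rows $D_t$ is the largest power of two not exceeding $\min(d,L^6\sqrt{h/t})$, and its width is $W_t=s/(LD_t)$. Let $y^t$ be the result of applying this table to $x^\circ$. Start with $x=x^\circ$. For $t=h,h/2,\dots,1$, find the $3t$ coordinates where $|y^t_i-x_i|$ is largest, and set $x_i=y^t_i$ there. The final vector is $\hat f$. It has at most $K+6h\le4K$ nonzero entries.

We invoke Lemma 5 for every $t\le h$ in each table of the first phase, and for its own value of $t$ in each table of the second phase. The hypotheses hold, since always $D\ge L^6$ and $2tD^2\le2hL^{12}\le s/L=DW$. Let $\mathcal G$ be the event that all these $O(Lk)$ invocations succeed.

*Seeds.* Lemma 5 concerns a fixed $x$, whereas the vectors above are random. There are two cases.

- If $s\ge kL$, each table has its own independent $\theta$ and $\sigma$. This takes $O(L(k+s/L^7))=O(s)$ words. Each table is then independent of the vector to which it is applied.
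- If $s<kL$, all tables share one pair $\theta,\sigma$, each $(4k+s/L^7)$-wise independent. Now $K\le k/L^{13}$, so there are at most $2^{4LK}\le2^k$ admissible vectors. We take a union bound over all of them.

In both cases,

$$\Pr[\mathcal G]\ge1-O(Lk)\,2^k2^{-3k}\ge1-2^{-k}.\tag{6}$$

**Lemma 6.** *On the event $\mathcal G$, we have $\Phi(x^\circ)\le Ck\tau$.*

*Proof.* Consider one round, with input $x$, estimate $y$ and output $x'$, and let $e=y-f$. Here $\sqrt{K/W}\le L^{-2}$ and $L\sqrt\rho=L^{-2}\sqrt{k/t}$. Lemma 5 gives $e_{(t)}\le C\Phi(x)/(L^2t)$ for all $t\le h$. Summing over $t$ gives $\|e\|_{[h]}\le C\Phi(x)/L$.

There are three kinds of coordinates. If $i$ is retained, then $|f_i-x'_i|=|e_i|$. If $i$ is dropped but is among the $K$ largest entries of $f$, then

$$|f_i|\le|e_i|+y_{(K)}\le|e_i|+f_{(K/2)}+e_{(K/2)}\le|e_i|+2^{1/p}\tau+e_{(h)}.$$

Every other coordinate has error at most $\tau$.

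Any $k$ coordinates include at most $\min(k,2K)\le4h$ of the first two kinds. Since $L$ is large,

$$\Phi(x')\le8\|e\|_{[h]}+Ck\tau\le\tfrac12\Phi(x)+Ck\tau.$$

Initially $\Phi(0)\le kF^{1/p}+k\tau\le2^{L/p+1}k\tau$, so $\lceil L/p\rceil$ rounds suffice. □

**Lemma 7.** *On the event $\mathcal G$, every $t\in[n]$ satisfies*

$$(f-\hat f)_{(t)}\le CL^7\tau\Big(1+\sqrt{\frac kt}+\frac k{td}\Big).$$

*Proof.* By Lemma 6 and $k/h\le2L^{14}$, for $t\ge2h$ we have

$$(f-x^\circ)_{(t)}\le C\tau\max(1,k/t)\le C\tau\big(1+L^7\sqrt{k/t}\big).\tag{7}$$

The second-phase table for $t$ has

$$\frac K{W_t}=\frac{D_t}{L^{13}}\le\sqrt{\frac kt},\qquad\rho\le\frac{2k}{td}+\frac{2k}{L^6\sqrt{ht}}\le\frac{2k}{td}+3L\sqrt{\frac kt}.$$

Lemmas 5 and 6 therefore give $(y^t-f)_{(t)}\le CL\tau(\sqrt{k/t}+\rho)$. Define

$$\mu_t=C'L^7\tau\Big(\sqrt{\frac kt}+\frac k{td}\Big).$$

For a large enough constant $C'$, we get $(y^t-f)_{(t)}\le\mu_t$ and, by (7), $(f-x^\circ)_{(2h)}\le\mu_{2h}$. Note that $\mu_{2t}\le\mu_t/\sqrt2$.

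We claim that after step $t$, fewer than $t$ coordinates of $x$ have error above $7\mu_t$. By induction, fewer than $2t$ coordinates have error above $7\mu_{2t}$ before the step. So fewer than $3t$ coordinates have $|y^t_i-x_i|>7\mu_{2t}+\mu_t$, and the step replaces all of them.

Now take any $i$ with $|y^t_i-f_i|\le\mu_t$. Whether or not it is replaced, its new error is at most $7\mu_{2t}+2\mu_t\le7\mu_t$. This proves the claim.

The steps after step $t$ change fewer than $3t$ coordinates. Hence $(f-\hat f)_{(4t)}\le7\mu_t$ for $t=1,2,4,\dots,h$. The last step also gives $(f-\hat f)_{(1)}\le7\mu_1$. This proves the lemma for ranks below $8h$.

The whole phase changes fewer than $6h$ coordinates. So for $t\ge8h$ we have $(f-\hat f)_{(t)}\le(f-x^\circ)_{(t-6h)}$. Since $t-6h\ge t/4\ge2h$, the bound follows from (7). □

Define $g_i=|f_i|^p-|\hat f_i|^p$, so that $F=\|\hat f\|_p^p+\sum_ig_i$. The next lemma shows that this sum is suitable for sampling.

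**Lemma 8.** *For suitable integer constants $c_1$ and $c_2$, on the event $\mathcal G$ we can write $g=g'+g''$ with*

$$\|g'\|_1\le C\epsilon F\qquad\text{and}\qquad\|g''\|_2^2\le L^{c_2}F^2/s.$$

*Proof.* If $F=0$, then $\hat f=0$ by Lemma 7. Otherwise, scale so that $F=1$.

Let $z=f-\hat f$. The factor $CL^7\tau$ in Lemma 7 is at most $\tau_1=L^as^{-1/p}$, where the constant $a$ does not depend on $c_1$. Let $z'$ hold the $t_0=k/L^{c_1}$ largest entries of $z$, and let $z''=z-z'$. Split $g=g'+g''$ along the same coordinates.

Suppose first that $p\ge1$. Lemma 7 and the triangle inequality give

$$\|z'\|_p\le C\tau_1\Big(\sqrt k\,t_0^{1/p-1/2}+\frac{Lk}d\Big)\le CL^a\Big(\epsilon^{2/p}L^{-c_1(1/p-1/2)}+\epsilon L^{1-c_1}\Big).$$

Since $p<2$, this is at most $\epsilon$ for large $c_1$. We have $|g_i|\le C(|f_i|^{p-1}|z_i|+|z_i|^p)$, so Hölder's inequality yields $\|g'\|_1\le C\epsilon$.

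Suppose next that $p<1$. Then $|g_i|\le|z_i|^p$, and $z_{(t)}\le3\tau_1k/t$ for $t\le k$. For large $c_1$,

$$\|g'\|_1\le C\tau_1^pk^pt_0^{1-p}\le C\epsilon^2L^{ap-c_1(1-p)}\le\epsilon.$$

In both cases $\|z''\|_\infty\le\beta$, where $\beta=3\tau_1L^{c_1}$, and so $\beta^p=L^{O(1)}/s$. If $|z_i|\ge|f_i|/2$, then $|g_i|\le C|z_i|^p$. Otherwise $|g_i|\le C|f_i|^{p-1}|z_i|\le C|f_iz_i|^{p/2}$. Since $z$ agrees with $f$ outside at most $4K$ coordinates,

$$\|g''\|_2^2\le C\beta^p\big(1+\|z''\|_p^p\big)\le C\beta^p(2+4K\beta^p)=L^{O(1)}/s.\qquad\Box$$

*Groups and estimator.* Let $R=L^{c_2}$ and $B=k/R$. Choose a $2k$-wise independent function $\gamma:[R]\times[n]\to[B]$, independently of the tables. It defines $k$ groups

$$S_{r,b}=\{i:\gamma(r,i)=b\},\qquad(r,b)\in[R]\times[B].$$

Each item lies in exactly $R$ groups. For every group, an independent copy of the algorithm of Lemma 1 reads the updates to that group. It returns an estimate $\hat F(S_{r,b})$ of $F(S_{r,b})=\sum_{i\in S_{r,b}}|f_i|^p$.

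Each group gives an estimate $\hat Z_{r,b}$ of $F$. For the analysis we also define its idealized version $\bar Z_{r,b}$:

$$\hat Z_{r,b}=\|\hat f\|_p^p+B\Big(\hat F(S_{r,b})-\sum_{i\in S_{r,b}}|\hat f_i|^p\Big),\qquad\bar Z_{r,b}=\|\hat f\|_p^p+B\sum_{i\in S_{r,b}}g_i.$$

The output $\hat F_p$ is the median of the $k$ values $\hat Z_{r,b}$.

**Lemma 9.** *With probability at least $1-\delta$, we have $|\hat F_p-F|\le C\epsilon F$.*

*Proof.* Fix the randomness of the tables so that $\mathcal G$ holds. For each group, we bound the sampling error $\mathcal E_1=|\bar Z_{r,b}-F|$ and the estimation error $\mathcal E_2=|\hat Z_{r,b}-\bar Z_{r,b}|$.

Lemma 8 gives $\|g''\|_2^2\le RF^2/s\le\epsilon^2F^2/B$. Move the entries of $g''$ of absolute value above $\epsilon F/B$ into $g'$. This adds at most $\epsilon F$ to $\|g'\|_1$.

For a vector $w$, put $T_{r,b}(w)=B\sum_{i\in S_{r,b}}w_i-\sum_iw_i$. Then $\mathcal E_1=|T_{r,b}(g')+T_{r,b}(g'')|$. For each $r$ the groups partition $[n]$, so

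$$\sum_{r,b}|T_{r,b}(g')|\le2k\|g'\|_1\le Ck\epsilon F.$$

For $\eta\in\{\pm1\}^{R\times B}$, let $\bar\eta_r$ be the average of row $r$. Then

$$\sum_{r,b}\eta_{r,b}T_{r,b}(g'')=\sum_{r,i}Bg''_i\big(\eta_{r,\gamma(r,i)}-\bar\eta_r\big).$$

The terms on the right are $2k$-wise independent, have mean zero, and are bounded by $2\epsilon F$. Their total variance is at most $RB^2\|g''\|_2^2\le k\epsilon^2F^2$. Apply part 1 of Lemma 2 with $\ell=2k$, and take a union bound over the $2^k$ choices of $\eta$. With probability at least $1-2^{-k}$, we obtain $\sum_{r,b}|T_{r,b}(g'')|\le Ck\epsilon F$. In that case $\mathcal E_1=O(\epsilon F)$ for all but $k/10$ groups.

For the estimation error, note that $\sum_{r,b}B\,F(S_{r,b})=kF$. So all but $k/10$ groups have $B\,F(S_{r,b})\le10F$. For such a group, $\mathcal E_2\le10\epsilon F$ whenever its copy of Lemma 1 succeeds. Given $\gamma$, the copies fail independently. The probability that more than $k/10$ of them fail is at most $(e/10)^{k/10}\le2^{-k/10}$.

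Thus at least $7k/10$ of the estimates have error $O(\epsilon F)$, and so does their median. Together with (6), the failure probability is at most $2\cdot2^{-k}+2^{-k/10}\le2^{-k/20}\le\delta$. □

It remains to account for space and time.

**Theorem 10.** *Fix $0<p<2$. Let $0<\epsilon,\delta\le\frac12$ and $s\ge\epsilon^{-2}\log\frac1\delta$. There is a one-pass algorithm that returns $\hat F_p$ with $|\hat F_p-F_p|\le\epsilon F_p$ with probability at least $1-\delta$. It uses $O(s\log N)$ bits and has worst-case update time*

$$(\log N)^{O(1)}\Big(1+\frac{\log(1/\delta)}{\epsilon s^{1/p}}\Big).$$

*For $p\le1$ this time is $(\log N)^{O(1)}$. The algorithm is preceded by a deterministic, input-independent set-up, which uses the same space and may take exponential time.*

*Proof.* Correctness is Lemma 9, after dividing $\epsilon$ by a constant. The set-up finds the maps of Lemma 3.

There are $O(L)$ tables. Each has $s/L$ counters and a polynomial of degree below $s/L$. The seeds take $O(s)$ words, and the $k$ copies of Lemma 1 take $O(k/\epsilon^2)=O(s)$ words. To apply a table at query time, we compute its estimates one item at a time and keep the required largest entries in a heap. So $\hat f$ is found using $O(s)$ words and time polynomial in $n$ and $L$.

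An update changes $O(Ld)$ counters and is passed to $R$ copies of Lemma 1. It requires $O(Ld+R)$ hash values. We collect the updates in batches of $s$. We process a batch one row at a time, computing the hash values for that row by Lemma 4. A batch then takes $sdL^{O(1)}$ time and $O(s)$ words.

This work is spread evenly over the next $s$ updates, which are held in a second buffer. The worst-case time per update is therefore $dL^{O(1)}$. A query first completes all pending work.

Finally, for $p\le1$ we have $\log\frac1\delta\le\epsilon^2s\le\epsilon s^{1/p}$, which gives the stated special case. □

*Remarks.* 1. For constant $\epsilon$, $N=n^{O(1)}$ and $\delta=2^{-\sqrt n}$, the algorithm uses $O(\sqrt n)$ words. Its update time is polylogarithmic for $p=1$, and $n^{1/6}(\log n)^{O(1)}$ for $p=3/2$. Repetition takes time $\Omega(\sqrt n)$ in both cases.

2. For $1<p<2$, the update time with $s=\epsilon^{-2}\log\frac1\delta$ is still polylogarithmic whenever $\log\frac1\delta\le\epsilon^{-(2-p)/(p-1)}$.

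## 4 A lower bound for randomly signed sketches

Call a random real $s\times n$ matrix $A$ *randomly signed* if, given the absolute values of its entries, the signs of its nonzero entries are independent and uniform. With fully random signs, this class includes stable sketches, COUNTSKETCH at any number of sampling levels, and the tables of Section 3. The positions and magnitudes of the entries may be correlated in any way.

In this section $d\ge1$ bounds the number of nonzero entries in each column, which is the number of counters that an update changes. Let $q=1200s$, $n=200sq$ and $J=[q]$. Write $a_j$ for column $j$ of $A$, and $e_i$ for a standard basis vector. We first show that a multiple of a typical column can be imitated by small weights on other columns.

**Lemma 11.** *Let $A$ be randomly signed, with exchangeable columns having at most $d$ nonzero entries each. Let $b\ge1$ be an integer with $db\le q$, and let $i$ be uniform in $[n]\setminus J$. With probability at least $0.97$, there are vectors $u$ and $w$ such that*

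$$Au=b\,a_i+Aw,$$

*with the following properties.*

1. *The vector $w$ is supported on $J$, and $\|w\|_2^2\le441db$.*
2. *The vector $u$ has at most $db$ nonzero entries. They lie outside $J\cup\{i\}$ and are multiples of $1/n$ in $[-1,1]$.*

*Proof.* Let $\|y\|_*$ be the least value of $\|w\|_2$ over vectors $w$ supported on $J$ with $Aw=y$. It is a Euclidean norm on the span of the columns in $J$, and it is infinite elsewhere.

Take $j\notin J$. The leverage scores of the $q+1$ columns in $J\cup\{j\}$ sum to at most $s$. A column with score $\lambda<1$ is a combination of the others with squared coefficient norm $\lambda/(1-\lambda)$. By exchangeability, $\Pr[\|a_j\|_*>1]\le2s/q$.

Condition on all absolute values and on the columns in $J$. Call $j\notin J$ *tame* if $\sum_cA_{cj}^2\|e_c\|_*^2\le4$, where the sum is over the nonzero entries of $a_j$. We claim that a column that is not tame has $\|a_j\|_*>1$ with conditional probability at least $1/6$.

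- If some term of the sum is infinite, then at most one of the two signs of that entry puts $a_j$ in the span. The probability is then at least $1/2$.
- Otherwise $Z=\|a_j\|_*^2$ has $\mathsf EZ>4$ and $\mathsf EZ^2\le3(\mathsf EZ)^2$. The Paley–Zygmund inequality gives $\Pr[Z>1]\ge3/16$.

It follows that $i$ fails to be tame with probability at most $12s/q=0.01$.

In each row, mark the $db$ tame columns with the largest absolute entries, or all tame columns if there are fewer. At most $sq$ columns are marked. So with probability at least $0.98$, the column $i$ is tame and unmarked.

In that case, for each row $c$ with $A_{ci}\ne0$, choose $b$ of the columns marked in that row, with no column chosen twice. This is possible because there are at most $d$ such rows. The choice does not depend on the signs outside $J$. For a column $j$ chosen for row $c(j)$, put $u_j=A_{c(j),i}/A_{c(j),j}$, which lies in $[-1,1]$. Then

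$$Au-b\,a_i=\sum_j\ \sum_{c\ne c(j)}u_jA_{cj}e_c.$$

Given $u$, the nonzero terms on the right have independent uniform signs. Hence $\mathsf E\|Au-ba_i\|_*^2\le4db$. By Markov's inequality, the norm is at most $20\sqrt{db}$ with probability at least $0.99$.

Finally, round each $u_j$ toward zero to a multiple of $1/n$. A tame column has $\|a_j\|_*\le2\sqrt d$, so rounding changes the norm by at most $2db\sqrt d/n\le1$. □

**Theorem 12.** *Fix $1<p<2$. Let $0<\epsilon,\delta\le\frac12$, $s\ge\epsilon^{-2}\log\frac1\delta$, and $n\ge Cs^2$ for a sufficiently large constant $C$. Let $A$ be a randomly signed $s\times n$ matrix with at most $d$ nonzero entries per column. Suppose that for each $f\in\mathbb R^n$, an estimator given $A$ and $Af$ returns $(1\pm\epsilon)\|f\|_p^p$ with probability at least $1-\delta$. Then*

$$d=\Omega\Big(\frac{\log(1/\delta)}{\epsilon s^{1/p}\log s}\Big).$$

*Proof.* Keep only $n=200sq$ columns and permute them at random. This preserves the hypotheses and makes the columns exchangeable.

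Put $H=q^{1/p}$ and $b=\lceil30\epsilon H\rceil$. Since $\epsilon H\ge1$, we have $b=O(\epsilon s^{1/p})$. If $db>\epsilon^2q/441$, the theorem follows from $\epsilon^2s\ge\log\frac1\delta$. So assume that $db\le\epsilon^2q/441$.

Take $i$, $u$ and $w$ from Lemma 11, and let $\xi$ be an independent standard Gaussian vector on $J$. The two vectors

$$f=He_i+u+\xi,\qquad f'=(H+b)e_i+\xi+w$$

have the same sketch.

With probability at least $3/4$ we have $\|\xi\|_2^2\le4q$, and then $\|\xi\|_p\le2H$. Moreover $\|w\|_p\le q^{1/p-1/2}\|w\|_2\le\epsilon H$, and $\|u\|_p^p\le db\le\epsilon q$. Therefore $\|f\|_p^p\le6q$, and

$$\|f'\|_p^p-\|f\|_p^p\ge30\epsilon q-4\epsilon q-\epsilon q>4\epsilon\|f\|_p^p.$$

No answer is then correct for both vectors. So with probability at least $0.7$, the vectors $u,w$ exist and the estimator errs on $f$ or on $f'$.

We now bound this probability from above. There are at most $(3n^2)^{db}$ possible vectors $u$, and $(i,\xi)$ is independent of $A$. Hence an error on $f$ has probability at most $(3n^2)^{db}\delta$.

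Given $A$ and $i$, the density of $\xi+w$ relative to that of $\xi$ has second moment $\exp(\|w\|_2^2)$. The error probability on the input $(H+b)e_i+\xi$ is at most $\delta$. By the Cauchy–Schwarz inequality, an error on $f'$ has probability at most $\sqrt{\delta\exp(441db)}$. Thus

$$0.7\le(3n^2)^{db}\delta+\sqrt{\delta\exp(441db)}.$$

This gives $\log\frac1\delta=O(db\log s)$, as required. □

## 5 Conclusions

For fixed $0<p<2$, the moment $F_p$ can be estimated in $O(\epsilon^{-2}\log\frac1\delta)$ words without sending every update to $\log\frac1\delta$ separate sketches. After an input-independent set-up, the update time is polylogarithmic in $N$ for $p\le1$. For $1<p<2$ it has the additional factor $1+\epsilon^{2/p-1}\log^{1-1/p}\frac1\delta$. Up to a logarithm, randomly signed sketches of this size must change that many counters, for real inputs over large domains.

Two questions remain open. One is whether the set-up can be made polynomial in time; succinct, explicit graphs with the properties of Lemma 3 and fast evaluation would suffice. The other is whether an algorithm outside the class of Section 4 can achieve polylogarithmic update time in the same space for $1<p<2$ and all $\delta$.

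## A Constructing the fixed maps

*Proof of Lemma 3.* Choose $(r,i,\theta)\mapsto\Gamma_r(i,\theta)$ as a random $W$-wise independent polynomial hash function.

For part 1, fix $r$, $i$ and $b$. The number of labels sent to $b$ has mean $G/W$ and variance at most $G/W$. By Chebyshev's inequality, it exceeds $2G/W$ with probability at most $W/G$. Summing over all $DnW$ triples gives failure probability at most $2^{-3L}$.

For part 2, fix a set $X$ of $t\le W/D$ vertices. Its $tD$ hash values are independent, and we reveal them one at a time. The excess is the number of values that repeat an earlier value in the same row. Each value does so with conditional probability at most $t/W\le1/D$. The excess therefore reaches $10Lt$ with probability at most

$$\binom{tD}{10Lt}D^{-10Lt}\le\Big(\frac e{10L}\Big)^{10Lt}\le2^{-10Lt}.$$

There are at most $2^{7Lt}$ sets of size $t$. Summing over $t\ge1$ gives failure probability at most $2\cdot2^{-3L}$.

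A random polynomial thus has both properties with probability at least $1-1/N$. Both can be checked by enumeration using $O(W)$ words. The set-up tries polynomials in a fixed order until one passes. □

The properties do not involve the stream, so one polynomial serves all inputs. The check is needed because the probability that a random choice is bad may be much larger than $\delta$.

## B Evaluating the hash functions

*Proof of Lemma 4.* Over any field, a polynomial of degree less than $b$ can be evaluated at $b$ points with $O(b\log^3(2b))$ field operations [8, Chapters 8 and 10]. Take $b=\lceil s/L^4\rceil$. One such evaluation uses $O(s)$ operations, and hence $O(s)$ words.

Split the coefficients and the points into $O(L^4)$ blocks of size $b$ each. Evaluate every block of coefficients on every block of points, reusing the workspace. At each point $x$, combine the results by Horner's rule in $x^b$. A field operation takes $L^{O(1)}$ word operations, so the total time is $sL^{O(1)}$. □
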